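\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title{Geodesic Length Distribution for Every Bounded Kernel,\\ and a Parity Effect at Criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotic probability that two nodes are connected, and the asymptotic distribution of their geodesic length, in every sparse network with $n$ independently located nodes and conditionally independent edges of probability $\kappa/n$, where $\kappa$ is a fixed bounded kernel. The network may be directed, and the kernel may be reducible, periodic or critical. The answer is governed by the growth rate $\tau$ of the expected number of paths between the two nodes, and by the number $m$ of communities with that growth rate which a path can cross in series. For $\tau<1$, geodesics have length of order one. For $\tau>1$, the length follows a mixture of discrete extreme value laws, in which the coefficients of both $\log n$ and $\log\log n$ can be random. For $\tau=1$, the answer depends on the parity of $m$. If $m=2h+1$, the nodes are connected with probability of order $n^{-(2/3)2^{-h}}$, and the length divided by $n^{1/3}$ then has a continuous limit law. If $m=2h$, they are connected with probability of order $n^{-2^{-h}}\log n$, and the length then has no single scale: its logarithm to base $n$ is asymptotically uniform on $[1/4,1/3]$.
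\end{abstract}

\maketitle

\section{Introduction}

The first two questions about a pair of nodes in a network are whether one can reach the other, and in how many steps. For a statistical network model, both are answered by the geodesic length distribution (GLD). Loomba and Jones \cite{lj} set out to compute the GLD for general sparse models, including directed, periodic and subcritical ones, without restrictions on the spectrum. They obtained a closed form which is accurate for any fixed length as the network grows. Outside the strictly subcritical regime, however, almost all connected pairs lie at lengths that diverge with the network size, where different paths are strongly correlated. We determine the distribution at those lengths for every bounded kernel.

\paragraph*{Problem setting} Nodes have independent locations in an arbitrary probability space. Given the locations, edges are independent and have probabilities $\kappa/n$, where the kernel $\kappa$ is bounded, measurable and independent of $n$. Nothing else is assumed. This covers sparse stochastic block models (SBMs), dot product graphs on bounded spaces, Gaussian random geometric graphs and bounded graphons. A directed kernel can split into communities that feed one another without feedback, and this is the source of the new phenomena below.

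\paragraph*{Prior work} For irreducible, symmetric, supercritical kernels, typical lengths are known to first order \cite{bjr}. Their fluctuations have been described by branching process limits in configuration models \cite{hhm,ho}, rank-one models \cite{ehh} and irreducible multitype intersection graphs \cite{br}. Recent work on distances treats primitive kernels \cite{lrd} and multipartite configuration models \cite{maitra}. Giant strong components of inhomogeneous directed networks are studied in Refs.~\cite{bgj,co}. At criticality, distances have the scale $n^{1/3}$ in Erd\H{o}s--R\'enyi graphs \cite{abg}, their directed version \cite{gs}, and a wide class of irreducible symmetric models \cite{bbbsw}. The diffusion that we meet at this scale is known from critical random graphs and epidemics \cite{aldous,ml,dl}.

Reducibility is well understood for operators and branching processes. Chains of communities produce Jordan blocks \cite{rothblum,jv} and polynomial corrections to exponential growth \cite{ks}. At criticality they produce exponents that halve at each stage \cite{fn,thh}; for total outbreak sizes this was found by Antal and Krapivsky \cite{ak}. We use all of these ideas. We know of no earlier result on geodesic lengths across such chains, beyond the fixed-length formulas of Ref.~\cite{lj}.

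\paragraph*{Our contributions} Two numbers, $\tau$ and $m$, can be read from the closed form of Ref.~\cite{lj}. We prove that they place every node pair that can be connected in one of the four regimes of Table~\ref{tab}, and we find the sharp asymptotics in each. The first row is the regime that the closed form describes. The second extends the known fluctuation laws to all bounded kernels. The last two contain our main finding: an infinite sequence of critical exponents for the connection probability, with two alternating types of GLD. For even $m$, the exponent of the geodesic length is itself a continuous random variable.

\begin{table}[h]
\caption{\label{tab}The four regimes for the geodesic length $\lambda$. Here $\alpha=2^{-\lfloor m/2\rfloor}$, each $c$ is a positive constant, and $\hat\tau,\hat m$ are random.}
\begin{ruledtabular}
\begin{tabular}{lll}
Regime & $\PP(\lambda<\infty)\sim$ & Length, given $\lambda<\infty$\\ \hline
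$\tau<1$ & $c/n$ & $\lambda$ has a limit law\\
$\tau>1$ & $c$ & $[\log n-(\hat m-1)\log\log n]/\log\hat\tau+O_P(1)$\\
$\tau=1$, $m$ even & $c\,n^{-\alpha}\log n$ & $\log\lambda/\log n$ becomes uniform on $[1/4,1/3]$\\
$\tau=1$, $m$ odd & $c\,n^{-2\alpha/3}$ & $\lambda/n^{1/3}$ has a continuous limit law
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph*{Overview} Section~\ref{sec:main} defines the model and states the results. Section~\ref{sec:models} applies them to block models, and Sec.~\ref{sec:disc} discusses their scope. Appendix~\ref{app:struct} analyzes the kernel, and Appendix~\ref{app:super} proves the supercritical theorem. Appendices~\ref{app:lemmas}--\ref{app:odd} prove the critical theorems.

\section{\label{sec:main}Sparse general random network}

\paragraph*{Setup} Let $(V,\mu)$ be a probability space and let $\kappa:V\times V\to[0,K]$ be measurable. The network is generated as follows.
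\begin{enumerate}
\item \emph{Locations:} There are $n$ nodes with independent locations drawn from $\mu$, together with a source $i$ at a given point $x$ and a target $j$ at a given point $y$.
\item \emph{Edges:} Given the locations, each edge $u\to v$ is present independently with probability $\kappa(u,v)/n$.
\end{enumerate}
We identify a node with its location when evaluating functions, and write $S(f)\triangleq\sum_{u\in S}f(u)$ for a collection $S$ of nodes. Let $\lambda$ be the length of a shortest path from $i$ to $j$, with $\lambda=\infty$ if there is none.

Undirected networks are included. A breadth-first search from $i$ tests each pair of nodes in at most one direction, so for symmetric $\kappa$ the law of $\lambda$ is the same in the directed and undirected models.

\paragraph*{Integral operator} Let $(Tf)(u)\triangleq\int\kappa(u,v)f(v)\,d\mu(v)$. This is a compact operator on $L^2(\mu)$. Write $T^*$ for its adjoint, $T_W$ for its restriction to $W\subseteq V$, and $\kappa_l$ for the kernel of $T^l$. The approximate closed form of Ref.~\cite{lj} is
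\begin{equation}\label{eq:closed}
\PP(\lambda>l)\approx\exp\Big(-\frac1n\sum_{k=1}^{l}\kappa_k(x,y)\Big).
\end{equation}
The series $\sum_l\kappa_l(x,y)z^l$ extends to a meromorphic function. We define $1/\tau$ to be its radius of convergence and, if $\tau>0$, we define $m$ to be the order of its pole at $1/\tau$.

\paragraph*{Cores} Subsets of $V$ are considered up to null sets. A set of positive measure is \emph{irreducible} if it cannot be split into two sets of positive measure with $\kappa=0$ almost everywhere from the first to the second. A \emph{core} is a maximal irreducible set $a$ for which the spectral radius $\tau_a$ of $T_a$ is at least one. Its positive right and left eigenfunctions $\varphi_a,\psi_a$ are extended by zero and normalized by $\ip{\psi_a}{1}=\ip{\psi_a}{\varphi_a}=1$.

Let $R^+(x)$ be the set of $v$ with $\kappa_l(x,v)>0$ for some $l$. Let $R^+(a)$ be the set of $v$ with $\int_a\kappa_l(u,v)\,d\mu(u)>0$ for some $l$. Define $R^-$ in the same way for the transposed kernel. We write $a\prec b$ if $b\ne a$ and $b\subseteq R^+(a)$, and call $a_1\prec a_2\prec\cdots$ a \emph{chain}. The \emph{exponents} of a nonempty family of cores are the largest $\tau_a$ in the family, and the length of the longest chain of members attaining it.

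By Lemma~\ref{lem:struct}, there are finitely many cores. If none lies in $R^+(x)\cap R^-(y)$, then $\tau<1$. Otherwise $(\tau,m)$ are the exponents of the cores in that set.

\subsection{Supercritical regime}

Let $Z_r$ be generation $r$ of the branching process started at $x$, in which the children of a particle at $u$ form a Poisson process of intensity $\kappa(u,v)\,d\mu(v)$. Let $Z'_r$ be an independent process started at $y$, with the transposed kernel. Let $\mathcal R$ be the set of cores $a$ with $\tau_a>1$ such that $Z_r$ meets $R^-(a)$ for every $r$. Define $\mathcal R'$ likewise from $Z'_r$ and $R^+(a)$. When $\mathcal R\cap\mathcal R'$ is nonempty, let $(\hat\tau,\hat m)$ be its exponents.

\begin{theorem}[Supercritical GLD]\label{thm:super}
Suppose $\tau>1$. The event $\mathcal R\cap\mathcal R'\neq\emptyset$ has positive probability. On it, the martingale limits $\Xi_l$ of Eq.~\eqref{eq:Xi} form a periodic sequence in $(0,\infty)$. As $n\to\infty$,
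\begin{equation}\label{eq:super}
\sup_{l\ge1}\Big|\PP(\lambda>l)-\EE\exp\Big(-\frac{\Xi_l\,l^{\hat m-1}\hat\tau^{\,l}}{n}\Big)\Big|\to0,
\end{equation}
where the exponential is read as $1$ when $\mathcal R\cap\mathcal R'=\emptyset$. In particular, $\PP(\lambda<\infty)\to\PP(\mathcal R\cap\mathcal R'\ne\emptyset)$.
\end{theorem}

\subsection{Subcritical regime}

For completeness, we record the sense in which Eq.~\eqref{eq:closed} is exact below criticality.

\begin{proposition}[Subcritical GLD]\label{prop:sub}
If $\tau<1$, then $\sum_{l\ge1}|n\PP(\lambda=l)-\kappa_l(x,y)|\to0$.
\end{proposition}
\begin{proof}
The expected number of paths of length $l$ from $i$ to $j$ is at most $\kappa_l(x,y)/n$, with asymptotic equality for fixed $l$. The union of two distinct paths from $i$ to $j$ has at least two more edges than interior nodes. The expected number of such pairs with lengths at most $l$ is therefore $O(n^{-2})$. Hence $n\PP(\lambda=l)\to\kappa_l(x,y)$, and dominated convergence applies.
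\end{proof}

\subsection{Critical regime}

Now suppose $\tau=1$, and put
\[
h\triangleq\lfloor m/2\rfloor,\qquad \alpha\triangleq2^{-h}.
\]
We allow the whole critical window: all edge probabilities may be multiplied by $1+\omega n^{-1/3}$, for a fixed $\omega\in\mathbb R$.

\begin{theorem}[Critical GLD, even $m$]\label{thm:even}
Suppose $\tau=1$ and $m$ is even. There is $c\in(0,\infty)$, independent of $\omega$, such that
\[
\PP(\lambda<\infty)\sim c\,n^{-\alpha}\log n.
\]
Moreover, for every $\theta\in[1/4,1/3]$,
\[
\PP(\lambda\le n^\theta\mid\lambda<\infty)\to12\theta-3.
\]
\end{theorem}

By monotonicity, the same conclusion holds for any edge probabilities lying between $(1\pm\omega n^{-1/3})\kappa/n$. The cores therefore need not be tuned to the same point of the window.

\begin{theorem}[Critical GLD, odd $m$]\label{thm:odd}
Suppose $\tau=1$ and $m$ is odd. There is a continuous nondecreasing function $F:[0,\infty]\to[0,\infty)$, vanishing only at $0$, such that
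\[
n^{2\alpha/3}\,\PP(\lambda\le tn^{1/3})\to F(t)\quad(0<t<\infty),\qquad
n^{2\alpha/3}\,\PP(\lambda<\infty)\to F(\infty).
\]
\end{theorem}

The function $F$ is given in Appendix~\ref{app:odd} in terms of the following diffusion, one for each core $a$ in the middle layer of the kernel:
\begin{equation}\label{eq:sde}
dY_t=(\omega-\gamma_aI_t)Y_t\,dt+\sigma_a\sqrt{Y_t}\,d\mathcal W_t,\qquad I_t=\int_0^tY_s\,ds.
\end{equation}
Here $\mathcal W$ is a Brownian motion, $\sigma_a^2\triangleq\ip{\psi_a}{\varphi_a^2}$ and $\gamma_a\triangleq\ip{\psi_a^2}{\varphi_a}$. We write $\EE^a_z$ for expectation when $Y_0=z$. If $m\ge3$ and the middle layer is a single core $a$, then $F(t)$ is proportional to $\int_0^\infty\EE_z^a[I_t^\alpha]\,z^{-1-\alpha}\,dz$.

\paragraph*{Interpretation} The parity effect has a simple informal explanation. A critical core turns $s$ incoming edges into a cluster of about $s^2$ nodes and depth $s$, as long as $s^2\ll n^{2/3}$. After $h$ cores, the cluster of the source therefore has more than $s$ nodes with probability about $s^{-\alpha}$. The same holds backward from the target.

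If $m=2h$, these two clusters face each other directly. They are likely to be joined when their sizes satisfy $ss'\approx n$. This has probability $s^{-\alpha}s'^{-\alpha}=n^{-\alpha}$ \emph{however the product is divided}. Every scale from $s=n^{1/3}$ to $s=n^{2/3}$ thus contributes equally, and the length is about $\max(\sqrt s,\sqrt{n/s})$.

If $m=2h+1$, one core lies between the clusters. The cheapest strategy is then to send about $n^{1/3}$ edges into it from each side, which selects a single scale.

\section{\label{sec:models}Key statistical network models}

\subsection{Chain stochastic block model}

\paragraph*{Setup} Reference~\cite{lj} illustrates asymmetric kernels with a chain of equal blocks. Each node has mean out-degree $d$ within its own block, and links to each node of the next block with probability $\beta/n$, where $\beta>0$. If the source is in block $1$ and the target is in block $m$, then $\tau=d$ and the pole has order $m$.

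\paragraph*{Illustrative example: supercritical chain} For $d>1$, the set $\mathcal R$ is a final segment of the blocks and $\mathcal R'$ is an initial segment. Their overlap $\hat m$ takes each of the values $1,\dots,m$ with positive probability. By Theorem~\ref{thm:super}, the GLD splits into $m$ peaks of bounded width, spaced $\log\log n/\log d$ apart.

\paragraph*{Illustrative example: critical chain} For $d=1$ and $m=1,2,3,\dots$, the connection probability has order
\[
n^{-2/3},\quad n^{-1/2}\log n,\quad n^{-1/3},\quad n^{-1/4}\log n,\quad n^{-1/6},\quad n^{-1/8}\log n,\quad\dots
\]
For $m=2$, the quantities in Eq.~\eqref{eq:c0} are $\phi'=\sqrt{2\beta z_0}$ and $\Pi(dz_0)=(2\pi)^{-1/2}z_0^{-3/2}dz_0$. Hence
\[
\PP(\lambda<\infty)\sim\frac13\sqrt{\frac{\beta}{\pi n}}\,\log n.
\]
Extending Eq.~\eqref{eq:closed} to all lengths would instead predict certain connection, at lengths of order $n^{1/m}$.

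\subsection{Communities with different growth rates}

Take two blocks with internal mean out-degrees $4$ and $2$. Let the first contain the source and send edges to the second, which contains the target. With positive probability, the forward process dies out in the first block, while both processes survive in the second. Then $\hat\tau=2$ although $\tau=4$. The GLD thus has one peak near $\log_4n$ and another near $\log_2n$. The leading eigenvalue alone does not give even the first-order length.

\section{\label{sec:disc}Discussion}

The closed form in Eq.~\eqref{eq:closed} always identifies the regime of a node pair, through the position and order of one pole. It gives the full GLD of connected pairs when $\tau<1$. When $\tau>1$, its amplitude and exponents must be replaced by random ones. The boundary $\tau=1$, which Ref.~\cite{lj} groups with the subcritical regime, has laws of its own. Symmetric kernels have only simple poles, so the parity effect is specific to directed networks.

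\paragraph*{Scope of applications} Geodesic length from a source is also the generation of infection in a Reed--Frost epidemic. The theorems therefore give the probability and timing of transmission through any finite arrangement of populations with bounded contact rates, including one-way spillover through populations at their epidemic thresholds.

\paragraph*{Limitations} The kernel is bounded and, apart from the critical window, fixed. We do not treat heavy-tailed degrees, vanishing links between communities, or the crossover from the critical window to the other regimes. We give no rates of convergence. Theorem~\ref{thm:even} concerns a logarithmic scale, so it may be visible only in very large networks.

\appendix

\section{\label{app:struct}Structure of the kernel}

\paragraph*{Notation} Positive constants $c,C$ may change between occurrences and depend only on the model. We regard $x$ and $y$ as additional points of mass zero, so that $\kappa$ may be altered on null subsets of $V\times V$. Since $T$ is bounded from $L^2$ to $L^\infty$, the operator estimates below also hold in the supremum norm $\|\cdot\|$.

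A set is \emph{forward closed} if $\kappa$ vanishes almost everywhere from it to its complement. Its complement is then \emph{backward closed}. The intersection of a set of each kind is \emph{convex}. The sets $R^+$ are forward closed and the sets $R^-$ are backward closed. An irreducible set is either contained in a given convex set or disjoint from it.

We use the Perron--Jentzsch theorem \cite[Secs.~V.5--V.6]{schaefer}. If $a$ is irreducible and $\tau_a>0$, then $\tau_a$ is an algebraically simple eigenvalue of $T_a$, with almost everywhere positive right and left eigenfunctions. All eigenvalues of that modulus are $\tau_a$ times roots of unity. The next lemma is a version of classical results \cite{ringrose,rothblum,jv}.

\begin{lemma}[Triangular form]\label{lem:struct}
(a) The space $V$ has a finite ordered partition such that $\kappa$ vanishes from later parts to earlier ones, and each part is either a core or has spectral radius below one.

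(b) Let $W$ be convex, and let $\kappa_l^W$ be the iterated kernel with all intermediate points in $W$. If $W$ contains no core, then $T_W$ has spectral radius below one. Otherwise let its cores have exponents $(\tau,m)$, and let $a,b$ be the first and last cores of a chain attaining them. Then, uniformly in $u,v$,
\begin{equation}\label{eq:powers}
\kappa_l^W(u,v)=l^{m-1}\tau^l\,[Q_l(u,v)+o(1)],
\end{equation}
where $Q_l$ is bounded and periodic in $l$. Also,
\begin{equation}\label{eq:residue}
\lim_{z\uparrow1/\tau}(1-\tau z)^m\sum_l\kappa^W_l(u,v)z^l\ge c\,\varphi_a(u)\psi_b(v).
\end{equation}
\end{lemma}
\begin{proof}
(a) Take a maximal nested family of forward closed sets. It is closed under monotone limits, so the measures of its members form a closed subset of $[0,1]$. By maximality, the difference between two consecutive members is irreducible. We can therefore select finitely many members whose successive differences are either irreducible or of measure at most $1/(2K)$. On a difference of the second kind, the operator has norm at most $1/2$. Every irreducible set lies in one of the differences, so all cores occur as parts.

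(b) The spectrum of $T_W$ is contained in the union of the spectra of its diagonal blocks. This proves the first claim. Next, expand $(1-zT_W)^{-1}$ as a finite sum over increasing sequences of parts. Each term is a product of diagonal resolvents and off-diagonal blocks, and it vanishes unless its cores form a chain.

As $z\uparrow1/\tau$, the resolvent of a core $a'$ with $\tau_{a'}=\tau$ is asymptotic to $(1-\tau z)^{-1}\varphi_{a'}\ip{\psi_{a'}}{\cdot}$. All other factors stay bounded. The pole therefore has order at most $m$. For consecutive cores $a'\prec a''$ of the given chain, some product of blocks leading from $a'$ to $a''$ is nonzero. Its pairing with $\psi_{a'}$ and $\varphi_{a''}$ is positive. Multiplying these pairings gives Eq.~\eqref{eq:residue}.

By positivity, the other poles on $|z|=1/\tau$ also have order at most $m$. They lie at roots of unity divided by $\tau$. The spectral decomposition of the compact operator $T_W$ now gives Eq.~\eqref{eq:powers}.
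\end{proof}

For $W=R^+(x)\cap R^-(y)$ we have $\kappa_l(x,y)=\kappa_l^W(x,y)$. Choose $k,k'$ such that $\kappa_k(x,\cdot)$ does not vanish on $a$ and $\kappa_{k'}(\cdot,y)$ does not vanish on $b$. Integrating Eq.~\eqref{eq:residue} against these two functions shows that $\sum_l\kappa_l(x,y)z^l$ has a pole of order exactly $m$. The two descriptions of $(\tau,m)$ in Sec.~\ref{sec:main} therefore agree.

\section{\label{app:super}GLD in the supercritical regime}

\begin{lemma}[Growth in reachable cores]\label{lem:grow}
Let $\tau_a>1$. Almost surely on $\{a\in\mathcal R\}$, we have $\liminf_r\tau_a^{-r}Z_r(\varphi_a)>0$. If $x\in R^-(a)$, then $\PP(a\in\mathcal R)>0$.
\end{lemma}
\begin{proof}
Let $\rho(u)$ be the probability that the limit inferior is positive for the process started at $u$. For the process confined to $a$, the sequence $\tau_a^{-r}Z_r(\varphi_a)$ is a martingale whose increments have variance $O(\tau_a^{-r})$. It converges in $L^2$, so $\rho>0$ almost everywhere on $a$. It follows that $\rho>0$ on $R^-(a)$, which proves the second claim.

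Choose $\delta>0$ such that $R^-(a)\cap\{\rho<\delta\}$ has measure at most $1/(2K)$. A process confined to this set dies out. Ancestors of particles in $R^-(a)$ lie in $R^-(a)$. Hence, on $\{a\in\mathcal R\}$, infinitely many generations contain a particle with $\rho\ge\delta$. L\'evy's zero--one law gives the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Lemma~\ref{lem:grow} and independence give $\PP(\mathcal R\cap\mathcal R'\ne\emptyset)>0$. Fix one of the finitely many possible values of $(\mathcal R,\mathcal R')$. Taking unions over cores with $\tau_a>1$, put
\[
V^+\triangleq V\setminus\bigcup_{a\notin\mathcal R}R^-(a),\qquad
V^-\triangleq V\setminus\bigcup_{a\notin\mathcal R'}R^+(a),\qquad
W\triangleq V^+\cap V^-.
\]
The set $V^+$ is forward closed and $V^-$ is backward closed. Every path from $V^+$ to $V^-$ therefore lies in $W$. The supercritical cores in $W$ are exactly those of $\mathcal R\cap\mathcal R'$. When the fixed value is the realized one, $Z_r\subseteq V^+$ and $Z_r'\subseteq V^-$ from some generation on. From then on, the particles in $W$ form branching processes confined to $W$. We discard all other particles.

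\emph{Step 1: branching limits.} If $\mathcal R\cap\mathcal R'=\emptyset$, the confined processes die out. Indeed, the survival probability solves $\rho=1-e^{-T_W\rho}$. Work through the partition from its last part to its first. On a subcritical part $E$, the inequality $\rho\le T_E\rho$ forces $\rho=0$. On a critical core, pairing the equation with $\psi_a$ does the same.

Otherwise Eq.~\eqref{eq:powers} gives
\[
\sum_{k\le l}\kappa_k^W=l^{\hat m-1}\hat\tau^{\,l}[H_l+o(1)],
\]
with $H_l$ bounded and periodic. Since the left side increases with $l$, we have $H_{l+1}\ge H_l/\hat\tau$. Composing $H_{l-2}$ with $\kappa$ on both sides gives $\hat\tau^2H_l$. Hence
\begin{equation}\label{eq:Xi}
\Xi_l^{(r)}\triangleq\hat\tau^{-2r}\sum_{u\in Z_r}\sum_{v\in Z'_r}H_{l-2r}(u,v)
\end{equation}
is a nonnegative martingale in $r$, from the first generation at which $Z_r\subseteq V^+$ and $Z'_r\subseteq V^-$. Let $\Xi_l$ be its limit.

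By Eq.~\eqref{eq:residue} and Abel summation, the average of $H_l(u,v)$ over a period is at least $c\varphi_a(u)\psi_b(v)$. Lemma~\ref{lem:grow} shows that the average of $\Xi_l$ is positive. Since $\Xi_{l+1}\ge\Xi_l/\hat\tau$, every $\Xi_l$ is positive. Finally, Eq.~\eqref{eq:powers} and Markov's inequality give
\begin{equation}\label{eq:small}
\hat\tau^{-2r}(|Z_r|+|Z'_r|)\to0\quad\text{almost surely}.
\end{equation}

\emph{Step 2: local exploration.} Fix $r$. Explore $r$ steps forward from $i$ and $r$ steps backward from $j$. As $\kappa$ is bounded, the two neighborhoods can be coupled to be disjoint and equal to the two branching processes, with probability $1-o(1)$.

Condition on these neighborhoods. The remaining $n-O(1)$ nodes have independent locations with density $1+O(1/n)$ relative to $\mu$. This changes the path counts below by factors $1+o(1)$ only. Now $\lambda-2r$ is the distance from $Z_r$ to $Z_r'$ through the remaining nodes, and the edges involved have not been examined. If $\mathcal R\cap\mathcal R'=\emptyset$ and $r$ is large, Step 1 gives $\lambda=\infty$. Assume from now on that the intersection is nonempty.

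\emph{Step 3: Poisson approximation.} Put $\theta_l\triangleq l^{\hat m-1}\hat\tau^{\,l}/n$. Fix $L$ and consider $l$ with $\theta_l\le L$, so that $l=O(\log n)$. The number of paths from $Z_r$ to $Z'_r$ of length at most $l-2r$ has mean
\[
\Lambda=\theta_l\,\Xi_l^{(r)}+o(1).
\]
Call two possible paths adjacent if they are equal or share an interior node. The presence of a path is independent of the family of all paths not adjacent to it. By the Chen--Stein bound \cite[Theorem~1]{agg}, the probability of having no path differs from $e^{-\Lambda}$ by at most $b_1+b_2$. Here $b_1$ sums the products of the probabilities of adjacent paths, and $b_2$ is the expected number of ordered pairs of distinct adjacent paths that are both present. Symmetry of the node labels gives $b_1=O(l^2/n)$.

To bound $b_2$, condition on a path $\pi$ and its locations. A second path consists of edges of $\pi$ and of detours, whose interiors avoid $\pi$. It is determined by its list of detours. By Eq.~\eqref{eq:powers}, the expected number of detours of length $k$ with given endpoints is at most $Ck^{\hat m-1}\hat\tau^k/n$. These bounds multiply, because the detours have disjoint edges and interiors. Paths with $q\ge2$ detours therefore contribute at most
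\[
\hat\tau^{\,l}\sum_{q\ge2}\big[C(l+|Z_r|+|Z'_r|)^2\,l^{\hat m}/n\big]^q=o(1).
\]
An adjacent path with one detour shares the first $s$ and last $s'$ edges of $\pi$, where $s+s'\ge1$. The detour has length at most $l-2r-s-s'$. Its start is fixed unless $s=0$, when there are $|Z_r|$ choices, and likewise for its end. Summing the geometric series in $s,s'$ gives
\[
b_2\le C\Lambda\,\theta_l\,\hat\tau^{-2r}(|Z_r|+|Z_r'|)+o(1),
\]
with $C$ independent of $r$.

\emph{Step 4: limits.} Let $n\to\infty$ and then $r\to\infty$. By Eq.~\eqref{eq:small}, the conditional probability of $\{\lambda>l\}$ approaches $e^{-\theta_l\Xi_l}$, uniformly over $\theta_l\le L$. For larger $l$, monotonicity bounds both quantities by $\exp(-cL\min_k\Xi_k)+o(1)$. Letting $L\to\infty$ and using bounded convergence proves Eq.~\eqref{eq:super}.
\end{proof}

\section{\label{app:lemmas}Technical lemmas for the critical regime}

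\paragraph*{Poisson model} After relabeling $n$, we may take the edge probabilities to be $\kappa/n$ and the number of nodes to be $n+(\omega+o(1))n^{2/3}$. Adding nodes can only decrease $\lambda$. The network lies between two networks with Poisson numbers of nodes, whose means differ from this number by $\pm n^{3/5}$, except with probability $O(e^{-cn^{1/5}})$. It thus suffices to prove Theorems~\ref{thm:even} and \ref{thm:odd} when the nodes form a Poisson process of intensity $(1+\eta)n\mu$, where $n^{1/3}\eta\to\omega$.

Suppose an exploration has examined the edges leaving a set $Z$. The undiscovered nodes then form a Poisson process of intensity $(1+\eta)nq\,d\mu$, where
\begin{equation}\label{eq:q}
q=\prod_{u\in Z}\big(1-\kappa(u,\cdot)/n\big)\ge1-K|Z|/n.
\end{equation}
A cluster is therefore a thinning of the branching process with kernel $(1+\eta)\kappa$, in which each child is kept with the current probability $q$.

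\paragraph*{Layers} Restrict $V$ to $R^+(x)\cap R^-(y)$, which does not change $\lambda$. All remaining cores have $\tau_a=1$. Let $A_k$ be the union of the cores at which the longest chain ending there has length $k$. Let $E_k$ consist of the points outside all cores that are reachable from $A_k$ but not from $A_{k+1}$, and let $E_0$ be the rest. By Lemma~\ref{lem:struct}, the ordered partition
\[
E_0,\ A_1,\ E_1,\ \dots,\ A_m,\ E_m
\]
has the following properties. No edge goes to an earlier layer, or between two cores of the same layer. Each $E_k$ has spectral radius below one. There is a chain $a_1\prec\dots\prec a_m$ with $a_k\subseteq A_k$. The lemmas use only these properties, and allow the layers $E_k$ to be empty. They therefore also apply with all edges reversed.

In this appendix, $h\in\{1,\dots,m\}$ is arbitrary and $\alpha=2^{-h}$. Let $U_h$ be the union of the layers up to and including $E_h$. Let $S_h$ consist of $i$ and all nodes of $U_h$ reachable from it, and define $S_0$ likewise. Since $E_0$ is subcritical, $\EE|S_0|\le C$.

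Fix $\delta_0>0$ such that the set $J$ of points in cores where $\min(\varphi_a,\psi_a)<\delta_0$ has measure at most $1/(4K)$. For $w\ge0$ on a core,
\begin{equation}\label{eq:sup}
\|T_aw\|\le\tfrac14\|w\|+C\ip{\psi_a}{w}.
\end{equation}
Since the eigenvalue $1$ is simple, $1-T_a$ has a bounded inverse on $\{f:\ip{\psi_a}{f}=0\}$.

\subsection{Branching processes across critical layers}

The following computation extends the repeated square roots of Refs.~\cite{fn,ak} to kernels, with a perturbation that will absorb the thinning.

\begin{lemma}[Nested square roots]\label{lem:sqrt}
Let $\mathcal T$ be the set of all particles of the branching process from $x$ with kernel $(1+\eta')\kappa$, confined to $U_h$. Let $\epsilon\to0$. Uniformly over $f\ge0$ with $\|f\|$ bounded,
\[
\EE\big[1-e^{-\epsilon\mathcal T(f)}\big]=
\begin{cases}
O(\epsilon^\alpha)&\text{if }\eta'=O(\sqrt\epsilon),\\
\epsilon^\alpha[\Phi(f)+o(1)]&\text{if }\eta'=o(\sqrt\epsilon).
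\end{cases}
\]
Here
\[
\Phi(f)=\phi\big((\ip{\chi_a}{f})_{a\subseteq A_h}\big),\qquad
\chi_a\triangleq\sum_{k\ge0}(\mathbf 1_{E_h}T^*)^k\psi_a.
\]
The function $\phi$ is continuous and homogeneous of degree $\alpha$. It is positive whenever its $a_h$ coordinate is positive.
\end{lemma}
\begin{proof}
Let $w(u)$ be the same expectation for the process started at $u$. Then
\[
-\log(1-w)=\epsilon f+(1+\eta')Tw.
\]
We solve this from the last layer to the first. On a subcritical layer or a core, let $g$ collect $\epsilon f$ and the contributions of later layers. Suppose $\|g\|=O(\delta)$, where $\epsilon\le\delta\to0$.

On a subcritical layer $E$ we have $w\le g+(1+\eta')T_Ew$. Thus $\|w\|=O(\delta)$, and
\[
w=(1-T_E)^{-1}g+o(\delta).
\]
On a core $a$, put $b=\ip{\psi_a}{w}$. Pairing the equation with $\psi_a$ gives
\begin{equation}\label{eq:pair}
\ip{\psi_a}{-\log(1-w)-w}=\ip{\psi_a}{g}+\eta'b.
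\end{equation}
The left side is at least $b^2/2$, so $b=O(\sqrt\delta)$. By Eq.~\eqref{eq:sup},
\begin{equation}\label{eq:wbound}
\|w\|=O(\sqrt\delta).
\end{equation}
It follows that $(1-T_a)w=O(\delta)$, and hence $w=b\varphi_a+O(\delta)$. If $\eta'=o(\sqrt\epsilon)$, substitution in Eq.~\eqref{eq:pair} yields
\[
w=\sigma_a^{-1}\sqrt{2\ip{\psi_a}{g}}\;\varphi_a+o(\sqrt\delta).
\]

For $a\subseteq A_h$, the solution on $E_h$ gives $\ip{\psi_a}{g}=\epsilon\ip{\chi_a}{f}+o(\epsilon)$. Passing from $A_{k+1}$ to $A_k$ halves the exponent of $\epsilon$. It replaces the leading coefficients by square roots of nonnegative linear combinations of them. In the combination for $a_k$, the weight of $a_{k+1}$ is positive. Finally, $E_0$ and the source take one more nonnegative linear combination, with positive weight on $a_1$. This defines $\phi$ and proves the lemma.
\end{proof}

\subsection{Clusters in the finite network}

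\begin{lemma}[Crossing one critical layer]\label{lem:one}
Add $s\ge1$ seed nodes at arbitrary locations. Let $N$ be the set of nodes reachable from them within $A_h\cup E_h$. Then
\[
\EE|N|\le Csn^{1/3},\qquad \EE|N|^2\le Csn.
\]
For $1\le t\le n^{1/3}$, the expected number of these nodes within distance $t$ of the seeds is at most $Cst$. The probability that one of them is at distance $t$ or more is at most $Cs/t$.
\end{lemma}
\begin{proof}
For the first two bounds we may assume $s\le n$. Consider one core $a$, and put $X=N(\varphi_a)$ and $\bar\varphi=\int\varphi_a\,d\mu$. Let $q$ be the final value of Eq.~\eqref{eq:q} in the exploration of $a$. Summing the conditional intensities of the newly found nodes gives
\[
\EE X=(1+\eta)n\,\EE\ip{1-q}{\varphi_a}.
\]
Since $T_a\varphi_a=\varphi_a$, we have $\ip{-\log q}{\varphi_a}\le\bar\varphi z$, where $z\triangleq(1+K/n)(X+Cs)/(n\bar\varphi)$. Jensen's inequality gives
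\[
\EE X\le(1+\eta)n\bar\varphi\,\EE[1-e^{-z}].
\]
Now use $1-e^{-z}\le z-c\min(z,z^2)$. The event that there are more than $2n$ nodes contributes an exponentially small amount to $\EE X^2$. We obtain
\begin{equation}\label{eq:X2}
\EE X^2\le Csn+Cn^{2/3}\,\EE X.
\end{equation}
Apply Eq.~\eqref{eq:wbound} to the single core with $\delta=n^{-2/3}$. By branching domination, $\EE\min(X,n^{2/3})\le Csn^{1/3}$. For $L\ge1$,
\[
X\le L\min(X,n^{2/3})+X^2/(Ln^{2/3}).
\]
Taking $L$ large and using Eq.~\eqref{eq:X2} gives $\EE X\le Csn^{1/3}$. Then Eq.~\eqref{eq:X2} gives $\EE X^2\le Csn$.

To pass from $X$ to $|N|$, explore in rounds. Each round starts from a seed or a discovered node of $A_h\setminus J$, and follows all paths from it through $(A_h\cap J)\cup E_h$. This set has spectral radius below one. The number of nodes found in a round therefore has bounded conditional second moment. The number $R$ of rounds is a stopping time, and $R\le s+\delta_0^{-1}\sum_aN(\varphi_a)$. Optional stopping gives $\EE|N|\le C\,\EE R$ and $\EE|N|^2\le C\,\EE R^2$, as required.

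The bound $Cst$ follows from Eq.~\eqref{eq:powers} for $W=A_h\cup E_h$, whose exponents are $(1,1)$, and from $(1+\eta)^t\le C$.

Finally, let $w_t(u)$ be the probability that the dominating branching process from $u$ survives $t$ generations. On $E_h$ it decays exponentially. On a core, Jensen's inequality shows that $b_t=\ip{\psi_a}{w_t}$ satisfies
\[
b_{t+1}\le1-\exp\big[-(1+\eta)b_t-Ce^{-ct}\big].
\]
Since $|\eta|t\le C$, induction gives $b_t\le C/t$. By Eq.~\eqref{eq:sup}, $\|w_{t+1}\|\le\frac12\|w_t\|+C/t$ on the core. Hence $\|w_t\|\le C/t$.
\end{proof}

Write $S=S_h$. Let $\hgt(S)$ be the largest distance from $i$ to a node of $S$, and let $S^{\le t}$ be the part of $S$ within distance $t$ of $i$. If $h<m$, define the vector
\[
\mathbf S\triangleq\big(|S|,\ (S(T\varphi_a))_{a\subseteq A_{h+1}}\big).
\]
We denote the coordinates of such a vector $z$ by $z_0$ and $z_a$.

\begin{lemma}[Cluster of the source]\label{lem:cluster}
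(a) For all $s>0$,
\[
\EE\min(1,|S|/s)\le Cs^{-\alpha}\min(1,n^{2/3}/s)^\alpha.
\]
(b) For all $s>0$ and $1\le t\le n^{1/3}$,
\[
\PP(\hgt(S)\ge t)\le Ct^{-2\alpha},\qquad
\EE\min(1,|S^{\le t}|/s)\le C(t/s)^{2\alpha}.
\]
(c) Let $s\to\infty$ with $s=o(n^{2/3})$. Uniformly over $f\ge0$ with $\|f\|$ bounded,
\[
s^\alpha\,\EE\big[1-e^{-S(f)/s}\big]=\Phi(f)+o(1).
\]
If $h<m$, then $s^\alpha\PP(\mathbf S/s\in\cdot)$ converges to a measure $\Pi$ on continuity sets bounded away from the origin. This measure is homogeneous of degree $-\alpha$, does not depend on $\omega$, and charges $\{z_{a_{h+1}}>0\}$.
\end{lemma}
\begin{proof}
Put $\vartheta(\zeta)\triangleq\min(\zeta,\sqrt\zeta)$ and $\zeta_h\triangleq|S_h|/n^{1/3}$. Part (a) implies $\PP(\zeta_h\ge z)\le Cn^{-\alpha/3}z^{-\alpha}$. Integrating this tail shows that (a) also implies, for $L\ge1$,
\begin{equation}\label{eq:ui}
\EE\big[\vartheta(\zeta_h)^{3\alpha/2};\ \zeta_h\notin(1/L,L)\big]\le Cn^{-\alpha/3}L^{-\alpha/4}.
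\end{equation}

(a) For $s\le n^{2/3}$, use branching domination and Lemma~\ref{lem:sqrt} with $\epsilon=1/s$. For larger $s$, we use induction on $h$. The nodes of $S_{h-1}$ contribute at most $Cs^{-2\alpha}$. Given $S_{h-1}$, Lemma~\ref{lem:one} bounds the expected number of further nodes by $Cn^{2/3}\vartheta(\zeta_{h-1})$. With $p=\min(1,3\alpha)$, they contribute at most
\[
C(n^{2/3}/s)^p\,\EE\,\vartheta(\zeta_{h-1})^p\le C(n^{2/3}/s)^{2\alpha}\,n^{-2\alpha/3}.
\]
The last step uses $\EE|S_0|\le C$ when $h=1$, and Eq.~\eqref{eq:ui} for $h-1$ with $L=1$ otherwise. This is the claimed bound.

(b) Paths within $S_{h-1}$ have length less than $|S_{h-1}|$. Condition on $S_{h-1}$ and apply Lemma~\ref{lem:one}. The two quantities are then at most $\EE\min(1,C|S_{h-1}|/k)$, with $k=t$ and $k=s/t$ respectively. This expectation is at most $Ck^{-2\alpha}$.

(c) The upper bound on the Laplace functional follows from Lemma~\ref{lem:sqrt}. For the lower bound, fix $L$. By Eq.~\eqref{eq:q}, on $\{|S|\le Ls\}$ the cluster contains a branching process with
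\[
1+\eta'=(1+\eta)(1-KLs/n).
\]
Here $\eta'=o(s^{-1/2})$, so Lemma~\ref{lem:sqrt} gives the same asymptotics for this process. By (a), the excluded event has probability at most $C(Ls)^{-\alpha}$. Now let $L\to\infty$.

Apply this to nonnegative linear combinations of $1$ and the functions $T\varphi_a$. The compound Poisson laws with L\'evy measures $s^\alpha\PP(\mathbf S/s\in\cdot)$ then have Laplace exponents converging to a continuous function, so the laws converge. Convergence of infinitely divisible laws implies convergence of their L\'evy measures away from the origin \cite[Chap.~15]{kallenberg}. The limiting exponent is homogeneous of degree $\alpha<1$. It therefore has no drift, and its L\'evy measure $\Pi$ is homogeneous. Finally, $a_h\prec a_{h+1}$ gives $\ip{\chi_{a_h}}{T\varphi_{a_{h+1}}}>0$. Thus $\Phi(T\varphi_{a_{h+1}})>0$, which proves the last assertion.
\end{proof}

\section{\label{app:even}Even number of critical layers}

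\begin{proof}[Proof of Theorem~\ref{thm:even}]
Let $m=2h$ and $S=S_h$. Let $S'$ consist of $j$ and all nodes outside $U_h$ from which $j$ is reachable. Appendix~\ref{app:lemmas} applies to $S'$ with the edges reversed, and we mark the corresponding objects with primes. The last subcritical layer is empty on this side. Hence $\Phi'(f)=\phi'((\ip{\varphi_a}{f})_{a\subseteq A_{h+1}})$, after absorbing normalizations into $\phi'$.

The clusters $S$ and $S'$ are independent. We have $\lambda<\infty$ exactly when there is an edge from $S$ to $S'$. Therefore
\begin{equation}\label{eq:cross}
\PP(\lambda<\infty\mid S,S')=\big(1+O(1/n)\big)\Big[1-\exp\Big(-\frac1n\sum_{u\in S}\sum_{v\in S'}\kappa(u,v)\Big)\Big].
\end{equation}

\emph{Step 1: all intermediate scales contribute equally.} For an integer $k\ge0$, put $s=e^k$ and $s'=n/s$. Let $\mathcal E_k$ be the event $\{s\le|S|<es\}$, and let $p_k=\PP(\mathcal E_k,\ \lambda<\infty)$. On $\mathcal E_k$, Eq.~\eqref{eq:cross} is at most $C\min(1,|S'|/s')$. Applying Lemma~\ref{lem:cluster}(a) to both clusters gives
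\begin{equation}\label{eq:pk}
p_k\le Cn^{-\alpha}\min\big(1,\ n^{2/3}/s,\ s/n^{1/3}\big)^\alpha.
\end{equation}

Fix $\delta>0$ and suppose $n^{1/3+\delta}\le s\le n^{2/3-\delta}$. Apply Lemma~\ref{lem:cluster}(c) to $S'$, at scale $n/|S|$ and with $f=|S|^{-1}\sum_{u\in S}\kappa(u,\cdot)$. Uniformly on $\mathcal E_k$,
\[
\PP(\lambda<\infty\mid S)=(s/n)^\alpha\big[\phi'\big((S(T\varphi_a)/s)_a\big)+o(1)\big].
\]
Now apply Lemma~\ref{lem:cluster}(c) to $S$. Homogeneity implies that $\Pi$ does not charge level sets of $z_0$. Uniformly over this range of $k$, we obtain
\begin{equation}\label{eq:c0}
n^\alpha p_k\to c_0\triangleq\int_{\{1\le z_0<e\}}\phi'\big((z_a)_a\big)\,\Pi(dz).
\end{equation}
The constant is finite because $z_a\le Cz_0$. It is positive because $\phi'>0$ on $\{z_{a_{h+1}}>0\}$, which $\Pi$ charges at every scale.

By Eq.~\eqref{eq:pk}, all other $k$ contribute at most $Cn^{-\alpha}(1+\delta\log n)$. Letting $\delta\to0$ gives
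\[
\PP(\lambda<\infty)\sim\tfrac13c_0\,n^{-\alpha}\log n.
\]
It also shows that, given $\lambda<\infty$, the ratio $\xi=\log|S|/\log n$ converges in law to the uniform distribution on $[1/3,2/3]$.

\emph{Step 2: the scale determines the length.} Keep $s$ in the same range and fix a large $L$. If $\lambda$ is finite, then $\lambda\le\hgt(S)+\hgt(S')+1$. By Lemma~\ref{lem:cluster}(a,b),
\begin{align*}
\PP\big(\mathcal E_k,\ \lambda<\infty,\ \hgt(S)\ge L\sqrt s\big)&\le C(L\sqrt s)^{-2\alpha}s'^{-\alpha}=CL^{-2\alpha}n^{-\alpha},\\
\PP\big(\mathcal E_k,\ \hgt(S')\ge L\sqrt{s'}\big)&\le Cs^{-\alpha}(L\sqrt{s'})^{-2\alpha}=CL^{-2\alpha}n^{-\alpha}.
\end{align*}
Conversely, $\lambda\le t$ requires an edge from $S^{\le t}$ to $(S')^{\le t}$. For $t=\sqrt{s'}/L$, this gives
\[
\PP(\mathcal E_k,\ \lambda\le t)\le Cs^{-\alpha}\,\EE\min\big(1,|(S')^{\le t}|/s'\big)\le CL^{-2\alpha}n^{-\alpha}.
\]
For $t=\sqrt s/L$, first average over $S'$ and then use H\"older's inequality:
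\begin{align*}
\PP(\mathcal E_k,\ \lambda\le t)&\le C(s/n)^\alpha\,\EE\big[\min(1,|S^{\le t}|/s)^\alpha;\ \mathcal E_k\big]\\
&\le C(s/n)^\alpha\,(L^{-2\alpha}s^{-\alpha})^\alpha\,(s^{-\alpha})^{1-\alpha}=CL^{-2\alpha^2}n^{-\alpha}.
\end{align*}
As $L\to\infty$, all four bounds become negligible relative to $p_k$, uniformly in $k$. Hence, given $\lambda<\infty$,
\[
\frac{\log\lambda}{\log n}=\frac12\max(\xi,1-\xi)+o_P(1).
\]
The right side converges in law to the uniform distribution on $[1/4,1/3]$.
\end{proof}

\section{\label{app:odd}Odd number of critical layers}

Throughout this appendix, a length ``at most $tn^{1/3}$'' with $t=\infty$ means a finite length.

\subsection{Crossing the middle core}

The next lemma extends the diffusion limit for critical epidemics \cite{ml,dl} to an arbitrary critical core.

\begin{lemma}[Diffusion limit]\label{lem:diff}
Let $S,S'$ be disjoint deterministic sets of $O(n^{1/3})$ nodes outside a critical core $a$. Suppose $n^{-1/3}S(T\varphi_a)\to z$ and $n^{-1/3}S'(T^*\psi_a)\to z'$. For $t\in(0,\infty]$, the probability that no path of length at most $tn^{1/3}$ leads from $S$ through $a$ to $S'$ tends to $\EE^a_z\,e^{-z'I_t}$.
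\end{lemma}
\begin{proof}
We work within $a$ and drop its subscript. Let $B_l$ be the set of its nodes within distance $l$ of $S$. By Lemma~\ref{lem:one}, $\EE|B_\infty|=O(n^{2/3})$. Let $q_l$ be Eq.~\eqref{eq:q} for $Z=S\cup B_l$, and let $g_l=\sum_{u\in S\cup B_l}\kappa(u,\cdot)$. For bounded $f$,
\[
M_l(f)\triangleq B_{l+1}(f)-(1+\eta)n\ip{1-q_l}{f}
\]
is a martingale with predictable variation $(1+\eta)n\ip{1-q_l}{f^2}$. Doob's inequality gives
\begin{equation}\label{eq:doob}
\EE\sup_lM_l(f)^2=O(n^{2/3})\|f\|^2.
\end{equation}
Expanding the product gives $n(1-q_l)=g_l-g_l^2/(2n)+O_P(1)$. Thus, uniformly in $l$ and in $\|f\|\le C$,
\begin{equation}\label{eq:ball}
B_{l+1}(f)=S(Tf)+(1+\eta)B_l(Tf)-\frac{\ip{g_l^2}{f}}{2n}+M_l(f)+O_P(1).
\end{equation}
In particular, $B_{l+1}(f)=B_l(Tf)+M_l(f)+O_P(n^{1/3})$.

\emph{Step 1: reduction to one coordinate.} Put $D_l=B_l\setminus B_{l-1}$. Taking $f=\varphi$ gives $\max_lD_l(\varphi)=O_P(n^{1/3})$. Taking $f=\mathbf 1_J$ and differences in $l$ gives $D_{l+1}(\mathbf 1_J)\le\frac14|D_l|+O_P(n^{1/3})$. Together these imply $\max_l|D_l|=O_P(n^{1/3})$.

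Write a bounded $f$ as $\ip{\psi}{f}\varphi+(1-T)w$, with $\|w\|\le C\|f\|$. Applying Eq.~\eqref{eq:ball} to $w$ gives
\begin{equation}\label{eq:collapse}
B_l(f)=\ip{\psi}{f}B_l(\varphi)+M_l(w)+O_P(n^{1/3}).
\end{equation}
Use this for $f=\kappa(\cdot,v)$, and integrate Eq.~\eqref{eq:doob} over $v$. It follows that $g_l=B_l(\varphi)\psi+O_P(n^{1/3})$ in $L^2(\mu)$, uniformly in $l$.

\emph{Step 2: the scaling limit.} For $l=\lfloor tn^{1/3}\rfloor$, put
\[
I^n_t=n^{-2/3}B_l(\varphi),\qquad Y^n_t=n^{-1/3}D_{l+1}(\varphi),\qquad M^n_t=n^{-1/3}M_l(\varphi).
\]
Equation~\eqref{eq:ball} and Step 1 give, up to uniform errors $o_P(1)$,
\begin{equation}\label{eq:limit}
Y^n_t=z+\omega I_t^n-\tfrac12\gamma(I_t^n)^2+M_t^n,\qquad
I^n_t=\int_0^tY^n_s\,ds,\qquad \langle M^n\rangle_t=\sigma^2I^n_t.
\end{equation}
Since $\sup_tY^n_t$ is tight, the processes $I^n$ and $\langle M^n\rangle$ are tight with continuous limits. The increments of $M_l(\varphi)$ are centered Poisson integrals of a bounded function, with total intensity $O_P(n^{1/3})$. On bounded time intervals, the conditional fourth moments of the jumps of $M^n$ therefore sum to $O_P(n^{-1/3})$.

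We now apply the standard compactness criterion for martingales with tight continuous limiting brackets and the Lindeberg condition \cite[Chaps.~VI and IX]{js}. The triples $(I^n,Y^n,M^n)$ are tight. In every subsequential limit, $M$ is a continuous martingale and Eq.~\eqref{eq:limit} holds exactly. This is Eq.~\eqref{eq:sde}.

The limit is unique in law. Indeed, $M_t=\sigma\widetilde{\mathcal W}_{I_t}$ for a Brownian motion $\widetilde{\mathcal W}$. Until $Y$ reaches zero, $I$ is the inverse of
\[
u\mapsto\int_0^u\frac{dv}{z+\omega v-\gamma v^2/2+\sigma\widetilde{\mathcal W}_v}.
\]
Afterward $Y$ stays at zero, because $e^{-\omega t}Y_t$ is a nonnegative supermartingale.

\emph{Step 3: infinite time and exit.} Stop at the first $l\ge1$ with $|D_l|\le\epsilon n^{1/3}$. This time is at most $1+|B_\infty|/(\epsilon n^{1/3})$, so it is tight on the scale $n^{1/3}$. By Lemma~\ref{lem:one}, the expected number of nodes found later is at most $C\epsilon n^{2/3}$. Hence $I_t^n$ converges in law to $I_t$ for $t=\infty$ as well.

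Given $B_l$, the probability that it has no edge to $S'$ is $\exp[-n^{-2/3}B_l(f)]+o(1)$, where $f=n^{-1/3}\sum_{v\in S'}\kappa(\cdot,v)$. This function is bounded and $\ip{\psi}{f}\to z'$. Equation~\eqref{eq:collapse} completes the proof.
\end{proof}

\subsection{Assembling the layers}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Let $m=2h+1$ and $S=S_h$. Let $S'$ consist of $j$ and all nodes in layers after $A_{h+1}$ from which $j$ is reachable. Put $\mathbf S'=(|S'|,(S'(T^*\psi_a))_{a\subseteq A_{h+1}})$. Let $\lambda^\circ$ be the length of a shortest path from $S$ through $A_{h+1}$ to $S'$. Unless an edge joins $S$ directly to $S'$,
\begin{equation}\label{eq:middle}
\lambda^\circ\le\lambda\le\lambda^\circ+\hgt(S)+\hgt(S').
\end{equation}
Given $S$ and $S'$, the cores of $A_{h+1}$ behave independently. Whenever $n^{-1/3}(\mathbf S,\mathbf S')\to(z,z')$, Lemma~\ref{lem:diff} gives
\begin{equation}\label{eq:Ft}
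\PP(\lambda^\circ\le tn^{1/3}\mid S,S')\to F_t(z,z')\triangleq1-\prod_{a\subseteq A_{h+1}}\EE^a_{z_a}e^{-z'_aI_t}.
\end{equation}
This limit is continuous in $t\in[0,\infty]$ and vanishes at $t=0$. It is positive for $t>0$ if $z_az'_a>0$ for some $a$.

\emph{Case $m\ge3$.} The bound in Eq.~\eqref{eq:pk} shows that a direct edge has probability $O(n^{-\alpha}\log n)=o(n^{-2\alpha/3})$. Put $\zeta=|S|/n^{1/3}$ and $\zeta'=|S'|/n^{1/3}$. Applying Lemma~\ref{lem:one} in both directions gives
\[
\PP(\lambda^\circ<\infty\mid S,S')\le C\min\big(1,\ \vartheta(\zeta)\zeta',\ \zeta\,\vartheta(\zeta')\big)\le C\big[\vartheta(\zeta)\vartheta(\zeta')\big]^{3\alpha/2}.
\]
By independence and Eq.~\eqref{eq:ui}, the expectation of the right side is $O(n^{-2\alpha/3})$. The part where $\zeta$ or $\zeta'$ lies outside $(1/L,L)$ is at most $CL^{-\alpha/4}n^{-2\alpha/3}$.

By Lemma~\ref{lem:cluster}(a,b), the probability that both lie in $(1/L,L)$ and one of the heights exceeds $n^{1/4}$ is at most $CL^\alpha n^{-\alpha/3}n^{-\alpha/2}=o(n^{-2\alpha/3})$. The heights in Eq.~\eqref{eq:middle} are therefore negligible.

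On this range of sizes, apply Lemma~\ref{lem:cluster}(c) with $s=n^{1/3}$ to both clusters. Skorokhod representation and bounded convergence allow us to integrate Eq.~\eqref{eq:Ft}. Letting $L\to\infty$ gives the theorem with
\begin{equation}\label{eq:F}
F(t)=\iint F_t(z,z')\,\Pi(dz)\,\Pi'(dz').
\end{equation}
The bound above shows that $F(\infty)$ is finite. Dominated convergence then gives continuity and $F(0)=0$. For $t>0$ we have $F(t)>0$, because both $\Pi$ and $\Pi'$ charge vectors with a positive $a_{h+1}$ coordinate.

\emph{Case $m=1$.} Fix $\epsilon\in(0,1]$ and put $s=\lfloor\epsilon n^{1/3}\rfloor$. Replace $i$ by $s$ sources at $x$, and $j$ by $s$ targets at $y$, all with independent edges. Sources have only outgoing edges, and targets have only incoming edges.

The cluster $S$ of the sources in $E_0$ is a thinning of $s$ independent subcritical branching processes. Any thinning occurs with probability $O(s^2/n)\to0$. By the law of large numbers, $n^{-1/3}\mathbf S\to\epsilon z$ in probability, for a fixed vector $z$ with positive coordinates. Likewise $n^{-1/3}\mathbf S'\to\epsilon z'$. Both heights are $O_P(\log n)$, and a direct edge has probability $O(n^{-1/3})$.

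Let $P_{k,k'}$ be the probability that one of $k$ sources is within distance $tn^{1/3}$ of one of $k'$ targets. Equations~\eqref{eq:middle} and \eqref{eq:Ft} give $P_{s,s}\to F_t(\epsilon z,\epsilon z')$.

Let $N$ consist of the sources and all nodes other than targets reachable from them. By Lemma~\ref{lem:one}, $\EE|N|^2\le Csn$. Given the network without the targets, each target is reached in time independently, with a common probability $p\le K|N|/n$. Since $0\le sp-[1-(1-p)^s]\le s^2p^2$,
\[
0\le sP_{s,1}-P_{s,s}\le Cs^3/n.
\]
The same argument, run backward from a single target, gives $0\le sP_{1,1}-P_{s,1}\le Cs^2/n$. Every limit point of $n^{2/3}P_{1,1}$ therefore lies between $\epsilon^{-2}F_t(\epsilon z,\epsilon z')$ and this value plus $C\epsilon$. Hence $n^{2/3}P_{1,1}$ converges to
\[
F(t)=\lim_{\epsilon\to0}\epsilon^{-2}F_t(\epsilon z,\epsilon z').
\]
The limit is uniform in $t\in[0,\infty]$, so $F$ is finite and continuous, with $F(0)=0$. Taking $\epsilon=1$ gives $F(t)\ge F_t(z,z')>0$ for $t>0$.
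\end{proof}

\begin{thebibliography}{99}
\bibitem{lj} S. Loomba and N. S. Jones, Geodesic length distribution in sparse network ensembles, arXiv:2111.02330.
\bibitem{bjr} B. Bollob\'as, S. Janson, and O. Riordan, The phase transition in inhomogeneous random graphs, Random Struct. Algorithms \textbf{31}, 3 (2007).
\bibitem{hhm} R. van der Hofstad, G. Hooghiemstra, and P. Van Mieghem, Distances in random graphs with finite variance degrees, Random Struct. Algorithms \textbf{27}, 76 (2005).
\bibitem{ho} P. van der Hoorn and M. Olvera-Cravioto, Typical distances in the directed configuration model, Ann. Appl. Probab. \textbf{28}, 1739 (2018).
\bibitem{ehh} H. van den Esker, R. van der Hofstad, and G. Hooghiemstra, Universality for the distance in finite variance random graphs, J. Stat. Phys. \textbf{133}, 169 (2008).
\bibitem{br} A. D. Barbour and G. Reinert, The shortest distance in random multi-type intersection graphs, Random Struct. Algorithms \textbf{39}, 179 (2011).
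\bibitem{lrd} M. Le, L. Ruiz, and S. Dhara, Distance-preserving embeddings in inhomogeneous random graphs, arXiv:2607.10074.
\bibitem{maitra} N. Maitra, Multipartite random graphs with given degrees: local limit, revisiting the giant, distances, arXiv:2607.16911.
\bibitem{bgj} M. Bloznelis, F. G\"otze, and J. Jaworski, Birth of a strongly connected giant in an inhomogeneous random digraph, J. Appl. Probab. \textbf{49}, 601 (2012).
\bibitem{co} J. Cao and M. Olvera-Cravioto, Connectivity of a general class of inhomogeneous random digraphs, Random Struct. Algorithms \textbf{56}, 722 (2020).
\bibitem{abg} L. Addario-Berry, N. Broutin, and C. Goldschmidt, The continuum limit of critical random graphs, Probab. Theory Relat. Fields \textbf{152}, 367 (2012).
\bibitem{gs} C. Goldschmidt and R. Stephenson, The scaling limit of a critical random directed graph, Ann. Appl. Probab. \textbf{33}, 2024 (2023).
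\bibitem{bbbsw} J. Baslingker, S. Bhamidi, N. Broutin, S. Sen, and X. Wang, Scaling limits and universality: critical percolation on weighted graphs converging to an $L^3$ graphon, arXiv:2303.10082.
\bibitem{aldous} D. Aldous, Brownian excursions, critical random graphs and the multiplicative coalescent, Ann. Probab. \textbf{25}, 812 (1997).
\bibitem{ml} A. Martin-L\"of, The final size of a nearly critical epidemic, and the first passage time of a Wiener process to a parabolic barrier, J. Appl. Probab. \textbf{35}, 671 (1998).
\bibitem{dl} R. G. Dolgoarshinnykh and S. P. Lalley, Critical scaling for the SIS stochastic epidemic, J. Appl. Probab. \textbf{43}, 892 (2006).
\bibitem{rothblum} U. G. Rothblum, Algebraic eigenspaces of nonnegative matrices, Linear Algebra Appl. \textbf{12}, 281 (1975).
\bibitem{jv} R.-J. Jang-Lewis and H. D. Victory, On the ideal structure of positive, eventually compact linear operators on Banach lattices, Pacific J. Math. \textbf{157}, 57 (1993).
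\bibitem{ks} H. Kesten and B. P. Stigum, Limit theorems for decomposable multi-dimensional Galton--Watson processes, J. Math. Anal. Appl. \textbf{17}, 309 (1967).
\bibitem{fn} J. Foster and P. Ney, Decomposable critical multi-type branching processes, Sankhy\=a A \textbf{38}, 28 (1976).
\bibitem{thh} U. C. T\"auber, M. J. Howard, and H. Hinrichsen, Multicritical behavior in coupled directed percolation processes, Phys. Rev. Lett. \textbf{80}, 2165 (1998).
\bibitem{ak} T. Antal and P. L. Krapivsky, Outbreak size distributions in epidemics with multiple stages, J. Stat. Mech. P07018 (2012).
\bibitem{schaefer} H. H. Schaefer, \emph{Banach Lattices and Positive Operators} (Springer, 1974).
\bibitem{ringrose} J. R. Ringrose, Super-diagonal forms for compact linear operators, Proc. London Math. Soc. \textbf{12}, 367 (1962).
\bibitem{agg} R. Arratia, L. Goldstein, and L. Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, Ann. Probab. \textbf{17}, 9 (1989).
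\bibitem{kallenberg} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed. (Springer, 2002).
\bibitem{js} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed. (Springer, 2003).
\end{thebibliography}

\end{document}
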